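# Which Communication Graphs Allow Initialization-Free GNE Seeking from Decisions Alone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents can reach a generalized Nash equilibrium (GNE) while exchanging only their decisions, but existing methods of this kind link every pair of coupled agents. We determine which links are needed by continuous, time-invariant algorithms that stay bounded and converge from every initial state, when the individual feasible sets lie in a known box. On a strongly connected graph, such an algorithm with compact state spaces exists if and only if the agents can verify an equilibrium by closed local tests. Monotonicity is not required. For convex games with linear shared constraints and closed best-response sets, four rank conditions characterize the feasible strongly connected graphs. For one constraint shared by $N$ agents with decoupled quadratic costs, the sparsest graph has exactly $2N-2$ directed edges for an equality, $N(N-1)$ for an inequality, and $N(N-1)/2$ for a capacity constraint. We also treat multi-robot placement, including departures from a single task.

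## I. Introduction

In a Generalized Nash Equilibrium Problem (GNEP), both the cost and the feasible set of an agent depend on the decisions of the others [1], [2]. Most distributed methods compute a variational GNE (v-GNE) by consensus on multipliers [3]. They can run on sparse graphs because the agents keep transmitting multipliers and estimates of remote decisions [4], [5].

Yin, Hong, and Elia [6] showed that exchanging decisions is enough for strongly monotone games with shared linear equalities. Their dynamics converge from every initial state, to a GNE that depends on that state. Yin [7] gave sufficient conditions for convergence in quadratic games with inequalities. In both papers, each agent observes everyone who enters its cost or its constraints. The authors of [6] ask how sparse the graph can be made, also when agents join or leave.

This question concerns all possible algorithms. An agent may have memory, and it may signal through its own motion, so a missing link does not obviously deprive it of information.

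In this paper, we answer the question for continuous, time-invariant, initialization-free algorithms with bounded trajectories. Individual feasible sets lie in a known box. Our general sufficient conditions assume a strongly connected graph, and our necessary conditions hold for every graph. The main contributions are:

1. For any class of games, an algorithm with compact state spaces exists exactly when equilibria can be verified by closed local tests (Theorem 1). Under a richness condition on the class, every algorithm must reach every GNE (Theorem 2).
2. For convex games with linear shared constraints and closed best-response sets, we characterize the feasible graphs by rank conditions (Theorem 3). For strongly monotone games with Lipschitz pseudo-gradient, known constants, and polytopic individual sets, each of these graphs supports a polynomial rate (Theorem 4).
3. For capacity constraints, a graph is feasible exactly when it contains the cost graph and a priority order on each resource (Theorem 5). On some feasible graphs, the limits of every algorithm are PPAD-hard to approximate (Theorem 6).
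4. We find the minimum number of edges for one shared constraint with decoupled quadratic costs, and for one placement task with $N\ge 2r+2$ robots of which $r$ may leave (Corollaries 1 and 2).

Several ideas come from earlier work. Pasting together rest states from different games is classical for uncoupled dynamics [8] and message spaces [9]. Local checking is known to yield self-stabilization in discrete message-passing systems [10], [11], and [12] studies self-stabilizing uncoupled dynamics in finite games. Self-confirming equilibrium appears in [13] and, for network games, in [14]. Signaling through actions goes back to [15], and search along a space-filling curve to [16]. The difficulty here is that updates must be continuous, and the only channel is a decision that must itself converge.

## II. Preliminaries

### A. Notations

Let $[N]=\{1,\dots,N\}$ with $N\ge2$, and $a^+=\max\{0,a\}$. The projection onto a closed convex set $X$ is $P_X$. Agent $v$ controls $z_v\in\mathbb R^{n_v}$, and $z\in\mathbb R^n$ stacks all decisions. For any $b\in\mathbb R^n$, its block for agent $v$ is $b_v$. We scale the known box to $Q=\prod_vQ_v$, where $Q_v=[0,1]^{n_v}$, and denote its center by $o$.

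An edge $u\to v$ of the communication graph $\mathcal G$ means that $v$ sees $z_u$. The set $\mathcal N_v$ consists of $v$ and the agents it sees. The *view* of $v$ is $\pi_vz=(z_u)_{u\in\mathcal N_v}$.

We use Hoffman's bound [17]: the distance from a point to the solution set of a solvable system of linear equations and inequalities is at most a constant times its largest violation. The constant depends only on the coefficient matrix.

### B. Generalized Nash Equilibrium Problems (GNEPs)

Agent $v$ solves
$$\min_{z_v\in Z_v} f_v(z_v,z_{-v})\quad\text{subject to the shared constraints involving }v,\tag{1}$$
where $Z_v\subseteq Q_v$. The data of (1) form its private *type* $\theta_v$. The cost graph $\mathcal G_f$ has an edge $u\to v$ if $f_v$ may depend on $z_u$. The *best-response set* is
$$\mathcal R_v(\theta_v)=\{z\in Q : z_v\text{ solves (1) given }z_{-v}\}.$$
The GNEs are the points of $\bigcap_v\mathcal R_v$. A *class* $\mathcal C$ is a set of games, that is, of type profiles.

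### C. Decision-Only Algorithms and Local Tests

**Definition 1.** An *algorithm* on $\mathcal G$ assigns to each agent and type a nonempty closed subset $\Xi_v$ of a Euclidean space and continuous maps $\eta_v,\phi_v$. It runs as
$$z_v^k=\eta_v(\xi_v^k),\qquad \xi_v^{k+1}=\phi_v(\xi_v^k,\pi_vz^k)\in\Xi_v.$$
It *solves* $\mathcal C$ if, for every game in $\mathcal C$ and every initial state, the states stay bounded and $z^k$ converges to a GNE. The graph is *feasible* for $\mathcal C$ if some algorithm on it solves $\mathcal C$.

The maps may depend arbitrarily on $\theta_v$, $\mathcal G$, and $\mathcal C$. As in Algorithm 1 of [6], constraints need to hold only in the limit.

**Definition 2.** A *local test* for $\mathcal C$ on $\mathcal G$ is a family of sets $E_v(\theta_v)\subseteq\pi_vQ$ with the following property. In every game of $\mathcal C$, the set of *passing points*
$$\{z\in Q:\pi_vz\in E_v(\theta_v)\text{ for all }v\}$$
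is nonempty and consists of GNEs. The test is *closed* if all $E_v(\theta_v)$ are closed.

**Lemma 1.** *If an algorithm solves $\mathcal C$, there is a local test whose passing points in each game are exactly the limits of the algorithm. If the state spaces are compact, this test is closed.*

*Proof.* Let $E_v(\theta_v)$ consist of the views $w\in\pi_vQ$ for which some sequence in $\Xi_v$ satisfies $\xi_v^{k+1}=\phi_v(\xi_v^k,w)$ and $\eta_v(\xi_v^k)=w_v$ for all $k\ge0$.

Suppose $z^k\to z$, and take a cluster point of the joint states. By continuity, the trajectory from that point has constant output $z$. Hence $z$ passes. Conversely, if $z$ passes, start each agent at the first term of its sequence. By induction, the output is always $z$. Thus $z$ is a limit, and so it is a GNE.

If $\Xi_v$ is compact and views in $E_v$ converge to $w$, take a cluster point of the corresponding initial states. Continuity gives $w\in E_v$. ∎

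*Remark 1.* This proof also applies to periodic algorithms, and to continuous-time dynamics whose solutions are unique and depend continuously on the initial state. Our necessary conditions therefore cover those models too.

## III. Proposed Decision-Only Algorithm

We now turn a closed local test into an algorithm, assuming that $\mathcal G$ is strongly connected. For $x\in Q$, define
$$\rho_v(x)=\operatorname{dist}_\infty(\pi_vx,E_v),\qquad \rho(x)=\max_v\rho_v(x)\in[0,1].$$
The residual $\rho$ is 1-Lipschitz in the maximum norm and vanishes exactly at passing points. The idea is to multiply both the messages and the speed of the computation by this residual. Signaling then stops only at a GNE.

A *search rule* consists of a closed set $S\subseteq\mathbb R^\ell$ and the following continuous maps:

- public maps $y:S\to Q$ and $\oplus:S\times\mathbb R^{\ell'}\to S$;
- for each agent, a bounded map $\psi_v:S\to\mathbb R^{\ell'}$ determined by $\theta_v$.

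By Tietze's theorem, we extend $y$ and $\psi_v$ to $\mathbb R^\ell$, keeping $y$ in $Q$ and $\psi_v$ bounded. The algorithm will implement
$$h^t=\rho(x^t),\qquad x^{t+1}=x^t+h^t\big(y(s^t)-x^t\big),\qquad s^{t+1}=s^t\oplus\Big(h^t\sum_v\psi_v(s^t)\Big).\tag{2}$$

**Sending a packet.** Each agent holds a *base point* $x_v\in Q_v$. It divides time into *frames* of $M=q+2$ steps by a private counter, where $q$ is the packet length. The counters need not agree.

A frame begins with $z_v=x_v$. The agent then chooses its next base point $x_v'$ and a packet $m\in\mathbb R^q_{\ge0}$. In $q+1$ steps, it raises the first coordinate of $z_v$ by
$$|(x_v'-x_v)_1|,\ m_1,\ \dots,\ m_q.$$
In the last step it moves to $x_v'$. This last increment is at most $-\sum_im_i$, and all other increments are nonnegative. Signed numbers are sent as their positive and negative parts.

**Receiving a packet.** Each agent stores its last $2M$ views. Given $q+1$ consecutive increments $\Delta_1,\dots,\Delta_{q+1}$ of a neighbor's first coordinate, it forms
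$$\hat m_i=\min\{\Delta_i^+,\,(-\Delta_{q+1})^+\},\qquad i\in[q].\tag{3}$$
This equals $m$ if $\Delta_{q+1}$ ends a frame of the neighbor, and it equals zero otherwise. At the start of its own frame, the receiver sums (3) over the last $M$ steps. Exactly one frame of the neighbor ends in those steps. Each packet is therefore received exactly once, less than two frames after it was chosen.

The receiver estimates its neighbors' base points by the componentwise minimum of its last $M$ views, projected onto $\pi_vQ$. During a frame, $z_v\ge x_v$, with equality at the start. Each estimate thus lies componentwise between the neighbor's last two base points, and it is exact when they agree.

**Routing.** Agent 1 is the leader. Fix a spanning tree directed away from it and one directed toward it. The leader stores $s\in S$ and a sum $\Sigma$, and groups its frames into *cycles* of $10N$ frames. A packet contains an alarm, a query $(a,w)$, and a reply.

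> **Algorithm 1: Update of agent $v$ at the start of each frame**
>
> 1. Decode the packets, and evaluate $\rho_v$ at the estimated base points.
> 2. Set the alarm to the maximum of this value and the alarms of the children in the inward tree.
> 3. If $v\ne1$, copy $(a,w)$ from the parent in the outward tree.
> 4. If $v=1$ and a cycle begins, set $s\leftarrow s\oplus\Sigma$, $\Sigma\leftarrow0$, and $(a,w)\leftarrow(\text{alarm},\ \text{alarm}\cdot s)$. In its other frames, the leader sets $(a,w)\leftarrow0$.
> 5. Set $x_v'\leftarrow x_v+a\,\big(y_v(w/a)-x_v\big)$.
> 6. Set the reply to $a\,\psi_v(w/a)$ plus the replies of the children in the inward tree. The leader adds its reply to $\Sigma$.
> 7. Send the alarm, query, and reply during this frame.

Alarms and $a$ are truncated to $[0,1]$. The products in lines 5 and 6 are defined as zero at $a=0$. They are continuous there because $y$ and $\psi_v$ are bounded. The counters take finitely many values and are part of the state, so Algorithm 1 satisfies Definition 1.

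### A. Convergence Analysis

**Lemma 2.** *From any initial state, Algorithm 1 performs one step of (2) per cycle, beginning with the third cycle. There is a constant $K$ such that, at each step $k$ of the cycle performing step $t$,*
$$\|z^k-x^t\|\le Kh^t(1+\|s^t\|).\tag{4}$$
*If $S$ is compact and the $\psi_v$ are bounded uniformly over types, the state spaces can be chosen compact.*

*Proof.* After two frames, the stored views are actual observations and decoding is correct. Spurious queries leave the outward tree within $2N$ further frames. Spurious replies leave the inward tree within another $2N$ frames.

Now consider a query $(h,hs)$ from the leader. It reaches each agent exactly once within $2N$ frames. That agent moves its base point by $h(y_v(s)-x_v)$ and returns $h\psi_v(s)$. Zero queries have no effect. All replies reach the leader within $4N$ frames. The base points and their estimates settle within $2N+2$ frames, and the alarms settle within $2N+2$ more. At the next cycle, the leader's alarm is therefore $\rho$ of the new base points, and $\Sigma=h\sum_v\psi_v(s)$. This gives (2).

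During step $t$, all base points and estimates are within $h^t$ of $x^t$ in the maximum norm. Hence all alarms are at most $2h^t$. Queries have norm at most $h^t(1+\|s^t\|)$, and replies are $O(h^t)$. The encoding then gives (4).

In the compact case, all values arising in correct operation lie in a known box. Truncating the packets, stored views, and $\Sigma$ to sufficiently large boxes leaves the argument unchanged. ∎

It remains to choose a search rule that works for every test.

**Theorem 1.** *Let $\mathcal G$ be strongly connected and let $\mathcal C$ be any class. An algorithm with compact state spaces solves $\mathcal C$ on $\mathcal G$ if and only if a closed local test exists.*

*Proof.* Necessity is Lemma 1.

For sufficiency, there is a surjection $[0,1]\to Q$ that is Hölder continuous with exponent $1/n$ [18]. Traversing it forward and backward gives a 1-periodic surjection $\gamma:\mathbb R\to Q$ and a constant $\kappa$ with
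$$\|\gamma(s)-\gamma(s')\|_\infty^n\le\kappa|s-s'|.$$
Let $S$ be $\mathbb R/\mathbb Z$, embedded as a circle in the plane. Let $\oplus$ be addition modulo 1, and set
$$y(s)=\gamma(s),\qquad \psi_v(s)=\frac{\rho_v(\gamma(s))^n}{N\kappa}.$$

Lift $s^t$ to a nondecreasing real sequence, and choose $s^\star\ge s^0$ such that $\gamma(s^\star)$ passes. For $s\le s^\star$,
$$\sum_v\psi_v(s)\le\kappa^{-1}\|\gamma(s)-\gamma(s^\star)\|_\infty^n\le s^\star-s.$$
Thus $s^t$ never exceeds $s^\star$, and it converges to some $s^\infty$.

If $\sum_th^t<\infty$, then $x^t$ is Cauchy. Its limit satisfies $\rho(x^\infty)=\lim h^t=0$.

If $\sum_th^t=\infty$, the bound $\sum_th^t\sum_v\psi_v(s^t)\le s^\star-s^0$ forces $\psi_v(s^\infty)=0$ for all $v$. So $x^\infty:=\gamma(s^\infty)$ passes. Moreover,
$$\|x^{t+1}-x^\infty\|\le(1-h^t)\|x^t-x^\infty\|+h^t\|\gamma(s^t)-x^\infty\|.$$
The last norm tends to zero and $\sum_th^t=\infty$, so $x^t\to x^\infty$.

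In both cases $x^t$ converges to a passing point and $h^t\to0$. Since $S$ is compact, (4) shows that $z^k$ has the same limit. ∎

### B. Self-Confirming Equilibria

A point $z$ is *self-confirming* on $\mathcal G$ if every agent $v$ has a *conjecture* $y^v\in\mathcal R_v$ with $\pi_vy^v=\pi_vz$. Each agent is then responding optimally to some profile consistent with what it sees. Every GNE is self-confirming.

Call $\mathcal C$ *rich* if, for every type $\theta_v$ occurring in it and every $y\in\mathcal R_v(\theta_v)$, some game in $\mathcal C$ gives $v$ the type $\theta_v$ and has $y$ as its only GNE. Typically, one obtains this game by *parking* the other agents, that is, by setting $Z_u=\{y_u\}$.

**Theorem 2.** *Suppose that every game in $\mathcal C$ has a GNE and closed best-response sets.*

*(a) If $\mathcal G$ is strongly connected and every self-confirming point of every game is a GNE, then $\mathcal G$ is feasible.*

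*(b) If $\mathcal C$ is rich and an algorithm solves it on $\mathcal G$, then every self-confirming point is a GNE, and every GNE is a limit of that algorithm.*

*Proof.* (a) The sets $\pi_v\mathcal R_v$ are compact and form a local test, so Theorem 1 applies.

(b) Take the test of Lemma 1. A unique GNE must be a limit, so richness gives $\pi_v\mathcal R_v\subseteq E_v$. Every self-confirming point therefore passes. It is thus a limit, and hence a GNE. ∎

The dependence on initialization found in [6] is therefore unavoidable in a rich class. Even on the complete graph, no algorithm can always select the v-GNE when another GNE exists.

## IV. Feasible Communication Graphs

### A. Linear Shared Constraints

Fix $\mathcal G_f$ and public matrices $A,B$ without zero rows, either of which may be empty. The shared constraints are
$$Az=c,\qquad Bz\le d.$$
A row *involves* $v$ if its block for $v$ is nonzero. Each agent knows the right-hand sides of the rows involving it. We consider two classes, both restricted to games with a nonempty joint feasible set.

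- $\mathcal L_1$ contains all games with compact convex $Z_v$, continuous costs convex in $z_v$, and closed $\mathcal R_v$.
- $\mathcal L_0$ contains the games in which each $Z_v$ is a box, possibly degenerate, and
$$f_v=\tfrac12\Big\|z_v-p_v-\sum_{u\to v\text{ in }\mathcal G_f}D_{vu}z_u\Big\|^2,\qquad \|D_{vu}\|\le\frac1{2N}.$$

Every game in $\mathcal L_1$ has a GNE by Rosen's existence theorem [2]. If $Z_v$ is a polytope, Hoffman's bound makes the feasible set of (1) continuous wherever it is nonempty, so $\mathcal R_v$ is closed. Hence $\mathcal L_0\subseteq\mathcal L_1$.

Games in $\mathcal L_0$ are strongly monotone with modulus $1/2$. When all $D_{vu}$ vanish, we call $p_v$ the *target* of $v$.

The class $\mathcal L_0$ is rich. Given $y\in\mathcal R_v$, park the other agents at $y_{-v}$, and give each row not involving $v$ its value at $y$ as right-hand side. Strict convexity makes $y$ the only GNE.

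Let $Y_v$ be the span of the rows of $A$ involving $v$. Let $I_v$ be the space of vectors supported on the blocks in $\mathcal N_v$. Define
$$H_v=Y_v\cap I_v,\qquad W_v=Y_v+I_v,\qquad T_v=\{t\in\ker A: t_u=0\text{ for }u\ne v\}.$$
Agent $v$ can *check* the equations in $H_v$. It can *infer* the linear functions in $W_v$ once the equalities hold. It can *move* alone in the directions $T_v$. The conditions on the graph are:

- **(R1)** $\sum_vH_v$ is the row space of $A$.
- **(R2)** If $T_v\ne\{0\}$ and $u\to v$ in $\mathcal G_f$, then $W_v$ contains all coordinate vectors of block $u$.
- **(R3)** If a row $b$ of $B$ is not orthogonal to $T_v$, then $b\in W_v$.
- **(R4)** Each row of $B$ outside the row space of $A$ lies in $W_v$ for some agent $v$ that it involves.

All four can be checked by Gaussian elimination.

**Lemma 3.** *Assume (R1)–(R4), and take $E_v=\pi_v\mathcal R_v$. There is a constant $K'$, depending only on $A,B,\mathcal G$, such that $\operatorname{dist}(x,\mathcal R_v)\le K'\rho(x)$ for all games in $\mathcal L_1$, all $x\in Q$, and all $v$.*

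*Proof.* Let $\epsilon=\rho(x)$. Choose $y^v\in\mathcal R_v$ with $\|\pi_v(y^v-x)\|_\infty\le\epsilon$, and a jointly feasible point $\bar z$.

For a unit vector $a\in H_v$, we have $a^\top y^v=a^\top\bar z$ and $a^\top(x-y^v)=O(\epsilon)$. So (R1) gives $Ax-c=O(\epsilon)$. Consequently, $w^\top(x-y^v)=O(\epsilon)$ for every unit $w\in W_v$.

Next, $Bx\le d+O(\epsilon)$. For a row in the row space of $A$, compare $x$ with $\bar z$. For any other row, compare $x$ with the point $y^v$ supplied by (R4).

Let $\Pi_v$ be the set of $y\in Q$ that satisfy the shared constraints of $v$ and $y-y^v\in W_v^\perp$. We claim that $\Pi_v\subseteq\mathcal R_v$. For $y\in\Pi_v$, we have $y_v=y_v^v\in Z_v$, and every feasible deviation has the form $y+t$ with $t\in T_v$. If $T_v=\{0\}$, the claim follows. Otherwise, (R2) shows that $v$ has the same cost function against $y_{-v}$ and $y^v_{-v}$. By (R3), each row $b$ of $B$ satisfies $b^\top t=0$ or $b^\top y=b^\top y^v$. Hence $y^v+t$ is a feasible deviation from $y^v$, so $t$ cannot lower the cost.

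The polyhedron $\Pi_v$ contains $y^v$, and $x$ violates its defining system by $O(\epsilon)$. Its coefficient matrix depends only on $A,B,\mathcal G$. Hoffman's bound completes the proof. ∎

**Theorem 3.** *Every graph feasible for $\mathcal L_0$ satisfies (R1)–(R4). Every strongly connected graph satisfying (R1)–(R4) is feasible for $\mathcal L_1$.*

*Proof.* Lemma 3 with $\rho(x)=0$ shows that self-confirming points are GNEs. Theorem 2(a) then gives sufficiency.

For necessity, Theorem 2(b) reduces the task to finding a self-confirming point $z$ that is not a GNE. Unless stated otherwise, take $Z_u=Q_u$, $c=Ao$, and $d$ so large that $Bx<d$ on $Q$. Each agent $u$ has target $z_u$ and conjecture $z$. Let $\epsilon>0$ be small.

*(R1) fails.* Choose $e\perp\sum_vH_v$ with $Ae\ne0$. Since $H_v^\perp=Y_v^\perp+I_v^\perp$, there is $e^v\in Y_v^\perp$ with $\pi_ve^v=\pi_ve$. The infeasible point $z=o+\epsilon e$ is self-confirming, with conjectures $o+\epsilon e^v$.

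*(R2) fails.* Choose $0\ne t\in T_v$ and $e\in W_v^\perp$ with $e_u\ne0$. Put $z=o$, and give $v$ the conjecture $y=o+\epsilon e$. Give it the cost
$$f_v(x)=\tfrac12\|x_v-o_v-D(x_u-y_u)\|^2,\tag{5}$$
where $\|D\|\le1/(2N)$ and $De_u=-\beta t_v$ for some $\beta>0$. Against $y_{-v}$, the decision $o_v$ is optimal. Against $o_{-v}$, the feasible decision $o_v+\epsilon\beta t_v$ is better.

*(R3) fails.* Choose $t\in T_v$ and $e\in W_v^\perp$ with $b^\top t>0$ and $b^\top e>0$. Put $z=o$. Give $v$ the target $o_v+b_v$ and the conjecture $y=o+\epsilon e$, and give row $b$ the right-hand side $b^\top y$. At $y$ the row is tight, and $o_v$ is the projection of the target onto the resulting halfspace. Thus $y\in\mathcal R_v$. At $o$ the row is slack, and a small move along $t$ lowers the cost.

*(R4) fails.* Choose $e\in\ker A$ with $b^\top e=-1$. For each agent $v$ involved in $b$, choose $e^v\in W_v^\perp$ with $b^\top e^v=-1$. Give row $b$ the right-hand side $b^\top o-\epsilon$. The game has the feasible point $o+\epsilon e$. The infeasible point $z=o$ is self-confirming, with conjectures $o+\epsilon e^v$ for the agents involved in $b$. ∎

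Strongly monotone quadratic games thus need the same strongly connected graphs as all of $\mathcal L_1$. Monotonicity does, however, allow a faster search rule.

### B. A Polynomial Rate for Strongly Monotone Games

**Theorem 4.** *Let $\mathcal G$ be strongly connected and satisfy (R1)–(R4). Fix $0<\delta\le L_f$. Consider the games in $\mathcal L_1$ with polytopes $Z_v$ whose pseudo-gradient $F=(\nabla_{z_v}f_v)_v$ is $\delta$-strongly monotone and $L_f$-Lipschitz on $Q$. Some algorithm solves this class and satisfies*
$$\max_v\operatorname{dist}(z^k,\mathcal R_v)\le\epsilon$$
*at all but $O(\epsilon^{-3})$ steps as $\epsilon\to0$. The constant depends on the graph, the game, and the initial state.*

*Proof.* Use the test $E_v=\pi_v\mathcal R_v$. Stack $A,B$ into $C$ and $c,d$ into $\bar c$. Let $\Lambda$ be the multiplier cone, free on equalities and nonnegative on inequalities. Put $Z=\prod_vZ_v$ and $S=Q\times\Lambda$. For $s=(y,\lambda)$, consider the Arrow–Hurwicz map [19]
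$$J(s)=P_{Z\times\Lambda}\big(s-\tau\Phi(s)\big),\qquad \Phi(s)=\big(F(y)+C^\top\lambda,\ \bar c-Cy\big),$$
with $\tau=\delta/(2L_f^2+8\|C\|^2)$. Note that $\tau\|C\|\le1/8$.

Assign each row to an agent it involves. Then $J(s)-s=\sum_v\psi_v(s)$, where $\psi_v$ contains block $v$ and the rows assigned to $v$. Each $\psi_v$ is bounded, continuous, and determined by $\theta_v$. With $y(s)=y$ and $s\oplus e=P_S(s+e)$, iteration (2) gives $s^{t+1}=s^t+h^t(J(s^t)-s^t)$.

Let $y^\star$ be the v-GNE. By linear programming duality, it has multipliers $\lambda^\star$ such that $s^\star=(y^\star,\lambda^\star)$ satisfies $\Phi(s^\star)^\top(s-s^\star)\ge0$ on $Z\times\Lambda$. Write $\tilde s=(\tilde y,\tilde\lambda)=s-s^\star$ and $\Delta=(\Delta_y,\Delta_\lambda)=J(s)-s$. The projection inequality gives
$$\|\tilde s+\Delta\|^2\le\|\tilde s\|^2-\|\Delta\|^2-2\tau\big(\Phi(s)-\Phi(s^\star)\big)^\top(\tilde s+\Delta).$$
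The quadratic $V(s)=\|\tilde s\|^2+2\tau\tilde\lambda^\top C\tilde y$ is positive definite in $\tilde s$. Expanding it and using strong monotonicity, we obtain
$$\begin{aligned}V(J(s))-V(s)\le{}&-\|\Delta\|^2-2\tau\delta\|\tilde y\|^2+2\tau L_f\|\tilde y\|\|\Delta_y\|\\&+4\tau\Delta_\lambda^\top C\tilde y+2\tau\Delta_\lambda^\top C\Delta_y.\end{aligned}$$
The last term is at most $\frac12\|\Delta\|^2$. By Young's inequality, the two before it sum to at most $\frac12\|\Delta\|^2+\tau^2(2L_f^2+8\|C\|^2)\|\tilde y\|^2$. Hence $V(J(s))\le V(s)-\tau\delta\|\tilde y\|^2$. Convexity now gives
$$V(s^{t+1})\le V(s^t)-h^t\tau\delta\|y^t-y^\star\|^2,$$
$$\|x^{t+1}-y^\star\|^2\le(1-h^t)\|x^t-y^\star\|^2+h^t\|y^t-y^\star\|^2.$$
It follows that $s^t$ is bounded, $\|x^t-y^\star\|$ converges, and
$$\sum_th^t\|x^t-y^\star\|^2\le n+\frac{V(s^0)}{\tau\delta}.\tag{6}$$

If $\sum_th^t=\infty$, then (6) forces $x^t\to y^\star$. Otherwise $x^t$ is Cauchy and its limit passes. In either case, (4) gives convergence of $z^k$ to a GNE. Finally, $h^t\le\|x^t-y^\star\|$ because $y^\star$ passes, so (6) bounds $\sum_t(h^t)^3$. Lemma 3 and (4) give the rate. ∎

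*Remark 2.* Time invariance is essential to our lower bounds. If the alarms are dropped and the leader uses the schedule $h^t=1/(t+1)$, this proof gives convergence to the v-GNE on every strongly connected graph.

### C. Capacity Constraints

Fewer links suffice when agents can always give up their use of a resource. Let $A$ be empty and let $B$ have nonnegative entries. We again consider two classes.

- $\mathcal P_1$ contains all games with $d\ge0$, compact convex $Z_v$ containing $0$, and continuous costs convex in $z_v$.
- $\mathcal P_0\subseteq\mathcal P_1$ contains the games of $\mathcal L_0$ with $Z_v=Q_v$ and $d>0$.

Agents can no longer be parked at arbitrary points. The next lemma takes the place of richness.

**Lemma 4.** *Let an algorithm solve $\mathcal P_0$, and let $z$ be one of its limits in some game. Suppose that all decisions are scalar, or that all rows except at most one hold throughout $Q$. If $z'\in Q$ satisfies $Bz'\le d$ and $\pi_vz'=\pi_vz$, then $z'\in\mathcal R_v$.*

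*Proof.* Consider the game with the same $d$ in which each agent $u$ has target $z_u'$. Let $y$ be a GNE of it. Suppose $b_u^\top y_u>b_u^\top z_u'$ for some agent $u$ and some row $b$ that can be violated on $Q$. Under either hypothesis, $z_u'$ is then a feasible improvement, which is impossible. So $b_u^\top y_u\le b_u^\top z_u'$ for all such rows and all $u$. Since $Bz'\le d$, each target is feasible against $y$, and hence $y=z'$.

Thus $z'$ passes the test of Lemma 1 in this game. Restore the original type of $v$. The point $z'$ still passes, because $\pi_vz'=\pi_vz$. It is therefore a GNE of the resulting game. ∎

**Theorem 5.** *Consider the following condition: $\mathcal G$ contains $\mathcal G_f$, and the agents involved in each row can be ordered so that each sees all its predecessors. Every graph feasible for $\mathcal P_0$ satisfies it. Every strongly connected graph satisfying it is feasible for $\mathcal P_1$.*

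*Proof. Necessity.* Suppose the edge $u\to v$ of $\mathcal G_f$ is missing. Make all rows slack on $Q$. Let $y=o+\epsilon e$, with $e\ne0$ supported on block $u$. Give $v$ the cost (5), and give the others targets at $y$. The only GNE is $y$. Lemma 4 gives $o\in\mathcal R_v$, which is false.

Next, fix a row $b$ and make the others slack on $Q$. Choose its right-hand side positive and smaller than $b_v^\top\mathbf1$ for every agent $v$ it involves. Let $U$ be any nonempty set of these agents. Give the members of $U$ the target $\mathbf1$, and give everyone else the target $0$.

At a limit $z$, the agents outside $U$ are at $0$. No member of $U$ can reach its target, so the row is tight. Hence $b_u^\top z_u>0$ for some $u\in U$. Let $z'$ be $z$ with block $u$ set to zero. The row is slack at $z'$, so no member of $U$ is responding optimally there. By Lemma 4, every other member of $U$ must see $u$. Starting with all agents involved in $b$, repeatedly remove such an agent $u$. This gives the order.

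*Sufficiency.* Let $\prec_j$ be the order for row $b^j$, and define
$$X_v(z)=\Big\{x\in Z_v:\ (b^j_v)^\top x\le\Big(d_j-\sum_{u\prec_jv}(b^j_u)^\top z_u\Big)^+\text{ for all rows }j\text{ involving }v\Big\}.$$
Agent $v$ accepts its view if $z_v$ minimizes $f_v(\cdot,z_{-v})$ on $X_v(z)$. This depends only on $\pi_vz$.

The sets $X_v(z)$ are compact and convex, contain $0$, and have a closed graph. They are also lower semicontinuous. Indeed, suppose the right-hand sides $\beta_j^i$ converge to $\beta_j$, and $x$ is feasible for $\beta$. Then $t_ix$ is feasible for $\beta^i$, where
$$t_i=\min\Big\{1,\min_{j:\beta_j>0}\beta_j^i/\beta_j\Big\}\to1.$$
By Berge's theorem the acceptance sets are closed, and by Kakutani's theorem some point is accepted by all agents.

At such a point, induction along $\prec_j$ shows that every partial sum of row $j$ is at most $d_j$. Hence the point is feasible. The feasible set of (1) contains $z_v$ and is contained in $X_v(z)$, so the point is a GNE. Theorem 1 applies. ∎

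These priority equilibria resemble the fractional solutions of Scarf's lemma [20], which are PPAD-hard to find [21]. We now show that a graph can force such hardness on every algorithm.

We use the PPAD-complete problem Pure-Circuit [22]. Each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. A NOR gate must output 1 if both inputs are 0, and 0 if either input is 1. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must copy an input that lies in $\{0,1\}$.

**Theorem 6.** *From a Pure-Circuit instance, one can construct in polynomial time a matrix $B$, a graph feasible for $\mathcal P_0$, and a game in $\mathcal P_0$, with scalar decisions and no cost coupling, that have the following property. For every algorithm solving $\mathcal P_0$ on this graph, any point within $1/8$ of one of its limits in this game, in the maximum norm, rounds to a solution of the instance.*

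*Proof.* Consider a system
$$z_v=\min\Big\{1,\ \min_{u\in U_v}\alpha_v(1-z_u)\Big\},\qquad\alpha_v\in\{1,2\},\tag{7}$$
where no variable is its own input and no two are inputs of each other. For each $u\in U_v$, introduce the row $\alpha_vz_u+z_v\le\alpha_v$ and the edge $u\to v$. Add one agent that appears in no row and is linked both ways to everyone. The graph is feasible by Theorem 5. Give all agents the target 1.

Every limit $z$ satisfies (7). Feasibility gives "$\le$". If the inequality were strict for $v$, set all decisions unseen by $v$ to zero. Agent $v$ could then increase its decision, contradicting Lemma 4.

Chains of equations (7) compute
$$g_0(t)=(2t-1)^+,\qquad g_1(t)=\min\{1,2t\},\qquad\sigma=g_1\circ g_0.$$
The function $\sigma$ is 0 on $[0,1/2]$ and 1 on $[3/4,1]$. Using fresh intermediate variables, represent NOR by $\min\{1-\sigma(z_u),1-\sigma(z_{u'})\}$. Represent PURIFY by the pair $g_0(\sigma(z_u))$, $g_1(\sigma(z_u))$, at least one of which is always 0 or 1.

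Round values at most $1/8$ to 0, values at least $7/8$ to 1, and all others to $\bot$. A node rounded to 0 or 1 has exactly that value of $\sigma$ at the limit. Exact values 0 and 1 are rounded to themselves. Hence every gate is satisfied. ∎

### D. The Sparsest Graph for One Constraint

**Corollary 1.** *Suppose $\mathcal G_f$ has no edges and a single shared constraint involves all $N$ agents. The minimum number of edges in a feasible graph is:*

| Constraint | Class | Edges |
|---|---|---|
| Equality | $\mathcal L_0$ | $2N-2$ |
| Inequality | $\mathcal L_0$ | $N(N-1)$ |
| Capacity | $\mathcal P_0$ | $N(N-1)/2$ |

*Proof.* For an equality, every feasible graph is strongly connected. Otherwise, some nonempty proper set $U$ has no incoming edge, and its trajectory is independent of the types outside $U$. Take $c=Ao$ and $Z_v=Q_v$ for $v\in U$. Park the others at either of two points near $o$ that contribute differently to the equality. The same limit in $U$ cannot be feasible in both games.

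By (R1), some agent sees everyone. Every other agent sees at least one agent, which gives $2N-2$ edges. A bidirectional star attains this by Theorem 3.

For an inequality, (R3) requires the complete graph, which is feasible by Theorem 3.

For a capacity, Theorem 5 requires $N(N-1)/2$ edges. To attain this, order the agents and let each see its predecessors. Let each repeatedly play its unique minimizer on $X_v(z)$. This update is continuous and reaches a passing point in $N$ steps. ∎

## V. Multi-Robot Placement Problem

In the placement problem of [6], robot $v$ chooses a position in a private disc in $Q_v\subset\mathbb R^2$. We allow radius zero. Each task $j$ has a team $S_j$ and imposes $\sum_{v\in S_j}z_v=|S_j|c_j$. A robot's cost is a nonnegative combination of squared distances to its anchor and its teammates. The algorithm of [6] links all teammates in both directions.

Fix the teams, and assume that they connect all robots. The *placement class* contains all choices of discs, weights, and task centers that admit a feasible placement.

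For a single task, say that a graph *tolerates $r$ departures* if every induced subgraph on at least $N-r$ robots is feasible for the task among those robots. The leader and the routing trees may be chosen anew for each subgraph.

**Corollary 2.**

*(a) A strongly connected graph is feasible for the placement class if and only if it satisfies (R1).*

*(b) Some feasible graph has at most $\sum_j(|S_j|-1)+N-1$ edges. If teams pairwise share at most one robot and have linearly independent incidence vectors, every feasible graph has at least $\sum_j(|S_j|-1)$ edges.*

*(c) For one task and $N\ge2r+2$, the minimum number of edges in a graph that tolerates $r$ departures is*
$$(r+1)\left(2N-2-\tfrac{3r}{2}\right).$$

*Proof.* (a) A task constraint fixes a robot's position once its teammates' positions are given. Thus $T_v=\{0\}$, and $\mathcal R_v$ is the closed set defined by the constraints of $v$. Conditions (R2)–(R4) are vacuous, so Theorem 3 gives sufficiency. Discs of radius zero make the class rich. The counterexample for (R1), with discs inscribed in $Q_v$, then gives necessity on every graph.

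(b) Let one member of each team see the whole team, which gives (R1). The resulting graph is connected when directions are ignored. Adding the reverses of the edges of a spanning tree makes it strongly connected.

For the lower bound, the teams containing $v$ are disjoint outside $v$. Hence $H_v$ is spanned by the rows of those teams that $v$ belongs to and sees entirely. By independence, (R1) requires such a member in every team. No edge serves two teams.

(c) By (R1) and the argument in Corollary 1, feasibility means that the graph is strongly connected and some robot sees everyone. Each robot must see at least $r+1$ others, since otherwise all those it sees could leave. Repeatedly removing a robot that sees all remaining robots gives distinct $v_1,\dots,v_{r+1}$, where $v_i$ sees at least $N-i$ others. The number of edges is therefore at least
$$\sum_{i=1}^{r+1}(N-i)+(N-r-1)(r+1),$$
which equals the stated number.

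To attain it, link each $v_i$ both ways to each of the other $N-r-1$ robots, and let $v_i$ see $v_j$ whenever $j>i$. After at most $r$ departures, both groups are nonempty, so the graph is strongly connected. The surviving $v_i$ of smallest index sees everyone. ∎

The placement problem therefore needs no edges on account of its cost graph. The required number of edges grows at most linearly in the team sizes, whereas the graph used in [6] is complete on each team.

## VI. Conclusion

On strongly connected graphs, decision-only algorithms with compact state spaces can reach a GNE from every initial state exactly when closed local tests can verify one. This principle gives explicit graph conditions for linear and capacity constraints, and it settles the sparsity question of [6] for these classes within the model of Definition 1.

The constructions use exact observations, a leader, and knowledge of the graph. They encode information in vanishing motions that may temporarily violate individual constraints, and we make no privacy claim for them. The general search rule is exhaustive. The lower bounds for $\mathcal L_0$ and for placement use parked agents, which the constraint qualification in [6] excludes. Noisy observations, and a general characterization for graphs that are not strongly connected, remain open.
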